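# WORST-CASE EFFICIENCY OF THE TUNED HUBERIZED LASSO ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymptotic variance of the Huberized LASSO can be minimized over its threshold. We ask how much more can then be gained by changing the loss. The competitors are all even convex losses whose curvature does not increase away from the origin. They include the pseudo-Huber and log-cosh losses, the powers between 1 and 2, and all mixtures of Huber losses. We prove that, for every symmetric error distribution, the tuned Huber loss has efficiency at least 0.8871 against all of them. For unimodal errors we determine the exact worst case, 0.88765…. Up to scale it occurs at a single distribution, under which all thresholds give the same variance. The same constants hold for Gaussian designs whose dimension is proportional to the sample size: with 12.8% more observations, the tuned Huberized LASSO matches the risk of the LASSO built on any bounded continuous score in the class.

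***Index Terms*—** Sparse linear regression, Huberized LASSO, asymptotic relative efficiency, least favorable distribution, proportional asymptotics.

## 1. INTRODUCTION

Consider the linear model

\[ y=X\beta+e, \tag{1} \]

where \(X\) is an \(n\times p\) matrix with rows \(x_i^T\) and the errors are i.i.d. with a distribution \(F\) symmetric about zero. An even convex loss \(L\), with score \(\psi=L'\), defines the estimator

\[ \hat\beta\in\arg\min_{u\in\mathbb R^p}\ \sum_{i=1}^nL(y_i-x_i^Tu)+\lambda\|u\|_1 . \tag{2} \]

Huber's score [2], \(\psi_\delta(x)=\operatorname{sgn}(x)\min(|x|,\delta)\), gives the Huberized LASSO [3].

Chen, Wang and McKeown [1] derived its limiting distribution for fixed \(p\) and \(X^TX/n\to C\). When \(\lambda=o(\sqrt n)\), their Theorem 2.1 gives the asymptotic covariance \(V(\psi_\delta,F)\,C^{-1}\), where

\[ V(\psi_\delta,F)=\frac{A(\delta)}{K(\delta)^2},\qquad K(\delta)=P(|e|\le\delta),\qquad A(\delta)=E\min(e^2,\delta^2). \tag{3} \]

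The same factor governs the non-zero coefficients of their adaptive estimator. Their Remark 2 suggests optimizing over \(\delta\) and notes that the result,

\[ V^*(F)=\inf_{\delta>0}V(\psi_\delta,F), \]

depends on \(F\). How good is this minimum? One could also mix several thresholds or round the corner of the score, which replaces one parameter by infinitely many. We show that this never lowers the variance by more than 11.3%.

Earlier comparisons are of other kinds. Huber's minimax theorem [2] concerns the largest variance over a contamination neighborhood, rather than efficiency at each distribution. The distribution-free bounds of Hodges and Lehmann [4], Bickel [5], and Zou and Yuan [6] compare one fixed procedure with another, usually least squares. The closest work is that of Feng, Kao, Xu and Samworth [7], who characterize the best convex loss for a given density and compare the Huber family with it at the Cauchy distribution. Jaffe et al. [8] make a related comparison at the Laplace distribution, for a criterion combining variance and sensitivity.

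For \(p\) proportional to \(n\), exact risk formulas [9, 10, 11], optimal unpenalized losses [12] and the minimax Huber threshold [13] have been studied. We know of no earlier bound, in either regime, that compares the tuned Huber loss with an infinite-dimensional class of losses at every error distribution.

Section 2 states the results, and Section 3 illustrates their scope. Section 4 concludes. The proofs are in Section 5.

Our notation is as follows. Outside (1), \(e\) denotes a single error, and \(Z\) is a standard normal variable independent of everything else. We write \(a\wedge b=\min(a,b)\). A symmetric \(F\) is called unimodal if \(K\) is concave on \([0,\infty)\).

## 2. EFFICIENCY OF THE TUNED HUBERIZED LASSO ESTIMATOR

### 2.1. Asymptotic variance

We work under two conditions.

1. (Error assumption) \(F\) is symmetric about zero and \(P(e\ne0)>0\). No moments are required.
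2. (Loss assumption) \(\psi\) belongs to the class \(\mathcal C\) of non-zero, odd, non-decreasing functions that are concave on \((0,\infty)\).

**Remark 1.** The class \(\mathcal C\) contains the scores of \(|x|^k\) for \(1\le k\le2\), of \(\sqrt{\delta^2+x^2}\) and of \(\log\cosh(x/\delta)\). By the standard representation of concave functions, its members are the mixtures

\[ \psi=b\operatorname{sgn}+\int_{(0,\infty]}\psi_\delta\,\mu(d\delta), \tag{4} \]

where \(b\ge0\), \(\mu\) is a positive measure and \(\psi_\infty(x)=x\).

For a general score, the factor (3) is replaced by the usual variance factor of M-estimation,

\[ V(\psi,F)=\frac{E\psi(e)^2}{S^2},\qquad S=2bf(0)+\int K\,d\mu . \]

We allow \(b>0\) only if \(F\) has a continuous density \(f\) near zero. If \(b=0\) and \(F\) has no atoms, then \(S=E\psi'(e)\). We set \(V=\infty\) if \(E\psi(e)^2=\infty\) or \(S=0\).

Our constants come from the function

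\[ q(w)=\sqrt{-2w-2\log(1-w)},\qquad 0\le w<1. \]

Put \(\rho=\int_0^1q(w)\,dw=0.77530\ldots\) and

\[ c_0=\frac2{1+\rho}=1.1265\ldots,\qquad c_1=1+\frac12\log\frac1\rho=1.1272\ldots . \]

**Theorem 2.1.** *Under assumptions 1 and 2,*

\[ V^*(F)\le c_1V(\psi,F). \]

For unimodal errors the exact constant can be found. Let \(F_0\) be the symmetric distribution under which \(|e|=q(U)\), with \(U\) uniform on \((0,1)\).

**Theorem 2.2.** *If in addition \(F\) is unimodal, then*

\[ V^*(F)\le c_0V(\psi,F). \]

*The distribution \(F_0\) is unimodal, and \(V(\psi_\delta,F_0)=1\) for every \(\delta>0\). When \(V^*(F)>0\), equality holds in the bound if and only if, for some \(\sigma>0\), \(e/\sigma\) has distribution \(F_0\) and \(\psi(x)\) is proportional to \(\sigma\operatorname{sgn}(x)+x\).*

**Remark 2.** The guaranteed efficiencies are \(1/c_1=0.88711\ldots\) and \(1/c_0=0.88765\ldots\). Hence the worst case over all symmetric distributions is \(0.887\ldots\). The extremal competitor is a sum of the absolute and squared losses, a combination studied by Dodge and Jurečková [14].

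The competing score may depend on \(F\). For unimodal \(F\) with a density, \(\psi=F-\frac12\) lies in \(\mathcal C\), with \(E\psi(e)^2=1/12\) and \(S=\int f^2\). This gives the following consequence.

**Corollary 2.3.** *If \(F\) is symmetric and unimodal with a square-integrable density \(f\), then*

\[ V^*(F)\le \frac{c_0}{12\,(\int f^2)^2}. \]

The tuned Huber loss therefore has efficiency at least 0.8876 against Wilcoxon regression, and against composite quantile regression in the limit of many quantiles [6].

### 2.2. Risk when the dimension grows with the sample size

We now add a third condition.

3. (Design assumption) The entries of \(X\) are i.i.d. \(N(0,1/p)\), and \(n/p\to\alpha\in(0,\infty)\). The coordinates of \(\beta\) are i.i.d. copies of a variable \(B\) with \(0<EB^2<\infty\). The design, coefficients and errors are independent.

Sparse coefficients correspond to an atom of \(B\) at zero. For bounded continuous \(\psi\in\mathcal C\) and fixed \(\lambda>0\), the error \(p^{-1}\|\hat\beta-\beta\|_2^2\) converges in probability to a constant \(\mathcal R(\psi,\lambda,\alpha)\) [10, 11]. Section 5.4 recalls the precise statement. The null model has risk \(EB^2\), so only smaller risks need to be matched.

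**Theorem 2.4.** *Let assumptions 1 and 3 hold.*

1. *Let \(\psi\in\mathcal C\) be bounded and continuous, with \(\mathcal R(\psi,\lambda,\alpha)<EB^2\). For every \(\alpha'>c_1\alpha\) there exist \(\delta,\lambda'>0\) such that*
\[ \mathcal R(\psi_\delta,\lambda',\alpha')=\mathcal R(\psi,\lambda,\alpha). \]
*If \(F\) is unimodal, \(\alpha'>c_0\alpha\) suffices.*

2. *The constant \(c_0\) is sharp for every \(B\). Namely, let \(F=F_0\) and \(0<c<c_0\). There exist a bounded continuous \(\psi\in\mathcal C\) and \(\lambda,\alpha>0\) such that*
\[ \mathcal R(\psi,\lambda,\alpha)<\min\{EB^2,\ \mathcal R(\psi_\delta,\lambda',\alpha')\} \]
*for all \(\delta,\lambda'>0\) and all \(\alpha'\le c\alpha\).*

**Remark 3.** Part 1 needs more than the variance inequalities. In this regime the number of residuals in the quadratic zone must exceed the number of selected predictors, so a threshold with small variance need not be attainable. Lemmas 5.2 and 5.3 show that this constraint costs nothing.

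**Remark 4.** Boundedness and continuity are used only to invoke [10, 11]. Part 1 holds for any \(\psi\in\mathcal C\) whose limiting risk is given by the system (12) below.

## 3. EXAMPLES

1. **Student-\(t\) errors.** Here the guarantee extends to *all* convex losses. By [7, Theorem 2], the best monotone score is \(-\hat J'\circ F\), where \(\hat J\) is the least concave majorant of \(J=f\circ F^{-1}\). With \(\nu\) degrees of freedom,
\[ -J'(F(x))=\varphi(x):=\frac{(\nu+1)x}{\nu+x^2}. \]
Thus \(J\) is concave where \(|x|\le\sqrt\nu\) and convex in the two tails. Its majorant replaces the tails by tangent lines, so the best score is \(\varphi\circ\psi_z\) for some \(z\le\sqrt\nu\). Since \(\varphi\) is increasing and concave on \([0,\sqrt\nu]\), this score lies in \(\mathcal C\). Theorem 2.2 therefore applies for every \(\nu>0\).

2. **Uniform errors.** In general, concavity of the score cannot be dropped. For errors uniform on \([-1,1]\), we have \(V(\psi_\delta,F)=1-\frac23(\delta\wedge1)\ge\frac13\). The score \(\operatorname{sgn}(x)|x|^k\) has variance factor \(1/(2k+1)\), which tends to zero as \(k\to\infty\).

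3. **Errors on two scales.** The pseudo-Huber family does not share the guarantee. Let \(|e|=1\) with probability \(\varepsilon\) and \(|e|=N>1\) otherwise, so that \(V^*(F)\le\varepsilon^{-2}\). For \(\psi(x)=x/\sqrt{\delta^2+x^2}\),
\[ \psi'(1)\le\frac2{\sqrt{27}}\wedge\frac1\delta,\qquad \frac1{\psi(N)}\le1+\frac\delta N,\qquad \frac{\psi'(N)}{\psi(N)}\le\frac1N. \]
Since \(E\psi(e)^2\ge(1-\varepsilon)\psi(N)^2\), we get, uniformly in \(\delta\),
\[ V(\psi,F)^{-1/2}\le(1-\varepsilon)^{-1/2}\Big(\frac{2\varepsilon}{\sqrt{27}}+\frac2N\Big). \]
Let \(N\to\infty\) and then \(\varepsilon\to0\). The worst-case efficiency of the tuned pseudo-Huber loss against the tuned Huber loss is thus at most \(4/27\). In the other direction it is at least 0.8871.

## 4. CONCLUSIONS AND DISCUSSIONS

Tuning the single Huber threshold secures at least 88.7% of the efficiency available from all losses with non-increasing curvature. The bound is exact for unimodal errors, and it does not deteriorate in the proportional regime, even when \(p>n\).

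We have not determined the exact constant \(c^*\) over all symmetric distributions. Section 5.5 shows that it differs from \(c_0\), so that

\[ 1.1265<c_0<c^*\le c_1<1.1273. \]

The results also concern the existence of a good tuning: both the Huber loss and its competitor may use knowledge of the model. Choosing the tuning from data is a separate problem; see, for example, [15, 16].

## 5. APPENDIX: PROOFS

### 5.1. The distribution \(F_0\) and a comparison lemma

We have

\[ (q^2)'(w)=\frac{2w}{1-w},\qquad \frac{q(w)^2}{w^2}=\sum_{j\ge0}\frac{2w^j}{j+2}. \tag{5} \]

Integration by parts gives \(\int_0^1q^2=1\) and \(\rho=\int_0^1w/q(w)\,dw\).

Under \(F_0\), we have \(K(q(w))=w\) and \(A(q(w))=\int_0^w(1-v)(q^2)'(v)\,dv=w^2\). Hence \(V(\psi_\delta,F_0)=1\) for all \(\delta\).

The density of \(|e|\) at \(q(w)\) is \((1-w)q(w)/w\). Its square is the product of \(1-w\) and \((1-w)\sum_j2w^j/(j+2)\). The second factor decreases in \(w\) because the coefficients \(2/(j+2)\) decrease. So \(F_0\) is unimodal, with \(2f(0)=1\). For \(\psi(x)=\operatorname{sgn}(x)+x\) we obtain \(S=2\) and \(E\psi(e)^2=2+2\rho\), that is,

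\[ V(\psi,F_0)=1/c_0. \tag{6} \]

To evaluate \(\rho\), note that \(H=1-K(\delta)\) solves \(H\exp(-H)=\exp(-1-\delta^2/2)\). Lagrange inversion and integration over \(\delta\) give

\[ \rho=\sqrt{\frac\pi2}\sum_{j\ge1}\frac{j^{\,j-3/2}\exp(-j)}{j!}=0.77530\ldots . \]

Now let \(F\) be general. Both variance inequalities are trivial if \(V^*(F)=0\) or \(E\psi(e)^2=\infty\), so we exclude these cases. Rescale so that \(V^*(F)=1\), and write \(a=\sqrt A\). Then

\[ K(t)\le a(t)\le t\qquad(t>0). \tag{7} \]

In particular, \(P(e=0)=0\) and \(Ee^2\ge1\). Also \(2f(0)\le1\) whenever \(F\) has a continuous density near zero.

Let \(T\in(0,\infty]\) be the first point at which \(a(T)=1\). For \(0<t\le T\), define

\[ R=|e|\wedge T,\qquad Y_t=|e|\wedge t,\qquad y(t)=EY_t,\qquad m=ER. \]

Then \(ER^2=1\), and (4) gives, almost surely,

\[ |\psi(e)|\ge b+\int Y_{\delta\wedge T}\,\mu(d\delta). \tag{8} \]

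**Lemma 5.1.** *The map \(a:[0,T)\to[0,1)\) has a locally absolutely continuous inverse \(x(w)\), and*

\[ (x^2)'(w)\le\frac{2w}{1-w}\ \text{ a.e.},\qquad y(t)=\int_0^{a(t)}\frac{w}{x(w)}\,dw. \tag{9} \]

*Consequently \(x\le q\) and \(m\ge\rho\). Moreover, \(m=\rho\) only if \(F=F_0\).*

*Proof.* We have \(A(t)=\int_0^t2v(1-K(v))\,dv\). As a function of \(t^2\), \(A\) has slope \(1-K(t)\in[1-a(t),1]\), so it is locally bi-Lipschitz for \(t<T\). Inverting, and using (7),

\[ (x^2)'(w)=\frac{2w}{1-K(x(w))}\le\frac{2w}{1-w}. \]

Also \(y(t)=\int_0^t(1-K)=\int_0^t dA(v)/(2v)\), which gives the second formula.

Comparison with (5) yields \(x\le q\), hence \(m\ge\int_0^1w/q(w)\,dw=\rho\). Equality forces \(x=q\), which determines \(A\) and therefore \(F\). ∎

### 5.2. Proof of Theorem 2.1

Consider the unit vectors \(u_0=1\) and \(u_t=Y_t/a(t)\) in \(L^2\), and put \(h(t)=Eu_t\). For \(0<t<t'\le T\), the inequality \(a(t)^2\le t\,y(t)\) gives

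\[ EY_tY_{t'}=a(t)^2+t\,\{y(t')-y(t)\}\ge a(t)^2\,\frac{y(t')}{y(t)}. \]

Therefore \(1\ge Eu_tu_{t'}\ge h(t')/h(t)\), and this also holds for \(t=0\). So \(h\) is non-increasing, from \(h(0)=1\) to \(h(T)=m\ge\rho\).

Set \(\Lambda=\log(1/\rho)\) and \(\zeta=-\log h\). Then \(\zeta\) takes values in \([0,\Lambda]\), and

\[ Eu_tu_{t'}\ge\exp(-|\zeta(t)-\zeta(t')|). \]

Let \(\nu\) be the image of \(K(\delta)\mu(d\delta)\) under \(\delta\mapsto\delta\wedge T\), together with a mass \(2bf(0)\) at zero. Its total mass is \(S\). By (7) and (8), \(|\psi(e)|\ge\int u_t\,\nu(dt)\). In particular \(\rho S\le E|\psi(e)|<\infty\). If \(\nu_1\) is the image of \(\nu\) under \(\zeta\), then

\[ E\psi(e)^2\ge\iint\exp(-|v-v'|)\,\nu_1(dv)\,\nu_1(dv')=:\langle\nu_1,\nu_1\rangle . \]

This bilinear form is positive semidefinite. Let \(\nu_0\) be half of Lebesgue measure on \([0,\Lambda]\), plus a mass \(\frac12\) at each endpoint. This is the classical optimal weighting for estimating the mean of an Ornstein–Uhlenbeck process [17]. Direct integration gives

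\[ \int\exp(-|v-v'|)\,\nu_0(dv')=1\qquad(0\le v\le\Lambda). \]

Hence \(\langle\nu_1,\nu_0\rangle=S\) and \(\langle\nu_0,\nu_0\rangle=1+\Lambda/2=c_1\). By the Cauchy–Schwarz inequality, \(S^2\le c_1E\psi(e)^2\). ∎

### 5.3. Proof of Theorem 2.2

The main step is to show that

\[ E[(1+R)Y_t]>(1+m)K(t)\qquad(0<t<T). \tag{10} \]

Fix \(t\), and write \(k=K(t)\), \(a=a(t)\), \(y=y(t)\) and \(z=m-y\). Concavity of \(K\) and (7) give \(0<k\le a<1\). Since \(ERY_t=a^2+tz\), the difference of the two sides of (10) is

\[ \Delta=(t-k)z+(a^2-k^2)-(1-k)(k-y). \tag{11} \]

*Step 1: an upper bound on \(k-y\).* We claim that \(G(w)=1/w-1/q(w)\) is non-decreasing. By (5), \(G'\ge0\) is equivalent to \(q(w)^2/w^2\le(1-w)^{-2/3}\). Both power series start with 1, and their ratios of successive coefficients satisfy

\[ \frac{j+2}{j+3}\le\frac{j+2/3}{j+1}\qquad(j\ge0). \]

This proves the claim. By Lemma 5.1 and \(a\ge k\),

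\[ k-y\le\int_0^kwG(w)\,dw=k^2\int_0^1vG(kv)\,dv\le(1-\rho)k^2=:d . \]

*Step 2: a lower bound on \(z\).* By (9) and Fubini's theorem,

\[ \int_a^1\frac{x(w)^2}{w^2}\,dw\le t^2\Big(\frac1a-1\Big)+\int_a^1\frac{2v}{1-v}\Big(\frac1v-1\Big)dv=(1-a)\Big(2+\frac{t^2}a\Big). \]

Jensen's inequality for \(v\mapsto v^{-1/2}\), together with \(a\ge k\), gives

\[ z=\int_a^1\frac w{x(w)}\,dw\ge\frac{1-a}{\sqrt{2+t^2/k}} . \]

*Step 3: unimodality.* Concavity gives \(K(v)\ge kv/t\) on \([0,t]\), so \(k^2\le a^2\le t^2(1-2k/3)\). Thus \(t\ge k/\xi\), where \(\xi=\sqrt{1-2k/3}\le1-k/3\). The function \((t-k)/\sqrt{2+t^2/k}\) increases in \(t\ge k\). Therefore

\[ \frac{t-k}{\sqrt{2+t^2/k}}\ge\frac{k(1-\xi)}{\sqrt{2-k/3}}\ge\frac{k^2}{3\sqrt2}>d, \]

because \(1/(3\sqrt2)>0.235>1-\rho\).

Combining the three steps with \(a+k\ge d\), we find

\[ \Delta>(1-a)d+(a-k)d-(1-k)d=0. \]

This proves (10).

At the two endpoints, \(E(1+R)=E[(1+R)R]=1+m\), while \(2f(0)\le1\) and \(K\le1\). So (8), (10) and the Cauchy–Schwarz inequality give

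\[ (1+m)S\le E[(1+R)|\psi(e)|]\le\sqrt{2(1+m)\,E\psi(e)^2}. \]

Hence \(V(\psi,F)\ge(1+m)/2\ge1/c_0\).

Equality requires \(m=\rho\), so \(F=F_0\) and \(R=|e|\). It also requires \(|\psi(e)|\) to be proportional to \(1+|e|\). The converse is (6). ∎

### 5.4. Proof of Theorem 2.4

Let \(\eta(x;\theta)=x-\psi_\theta(x)\) be soft thresholding, and define

\[ M(\tau,\theta)=E\{\eta(B+\tau Z;\theta)-B\}^2,\qquad s(\tau,\theta)=P(|B+\tau Z|>\theta). \]

For \(\kappa>0\), the effective score [9] is \(\Psi_\kappa(x)=x-\operatorname{prox}_{\kappa L}(x)\). On \([0,\infty)\) the proximal map is the inverse of the increasing concave map \(x+\kappa\psi(x)\), so it is convex there. It is also odd, non-decreasing and 1-Lipschitz. Hence \(\Psi_\kappa\in\mathcal C\). For \(\psi=\psi_\delta\) one has \(\Psi_\kappa=\frac\kappa{1+\kappa}\psi_{(1+\kappa)\delta}\).

We use the following known result.

**Risk formula** ([10, Theorem 4.1]; [11, Section 1.2]). *Under assumptions 1 and 3, let \(\psi\in\mathcal C\) be bounded and continuous, and let \(\lambda>0\). With \(s=s(\tau,\theta)\), the system*

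\[
\begin{aligned}
r^2&=M(\tau,\theta), & \alpha E\Psi_\kappa'(e+rZ)&=s,\\
\lambda\kappa&=\theta s, & \alpha E\Psi_\kappa(e+rZ)^2&=\tau^2s^2
\end{aligned} \tag{12}
\]

*has a unique positive solution \((r,\tau,\theta,\kappa)\), and \(\mathcal R(\psi,\lambda,\alpha)=r^2\).*

This is system (1.11) of [11] after Gaussian integration by parts. The unknowns \((\alpha,\beta,\kappa,\nu)\) there are our \((r,\tau s/\kappa,\kappa,s/\kappa)\). The perfect-recovery threshold of [11] is infinite here because the loss is differentiable.

If \(F_r\) denotes the distribution of \(e+rZ\), then (12) implies

\[ \alpha\tau^2=V(\Psi_\kappa,F_r). \tag{13} \]

The next lemma will be applied both to the residuals and to the coefficients.

**Lemma 5.2.** *Let \(W=W_0+\sigma Z\), where \(W_0\) is arbitrary and \(\sigma>0\). Define \(K\) and \(A\) by (3) for \(W\), and let \(g=K'\). For every \(t>0\),*

\[ t^2(1-K(t))-\sigma^2t\,g(t)\le A(t)-\sigma^2K(t). \tag{14} \]

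*If \(A(t)\le\sigma^2K(t)\), then \((A/K^2)'(t)\le0\).*

*Proof.* The function \(g(v)\exp(v^2/2\sigma^2)\) is a positive mixture of hyperbolic cosines, so it is non-decreasing for \(v\ge0\). Thus \(vg(v)\ge-\sigma^2g'(v)\).

Put \(I=\int_0^tv^2g(v)\,dv\), \(Q=t^2(1-K(t))\) and \(D=tg(t)\), so that \(A=I+Q\). Integration by parts gives \(I\ge\sigma^2(K-D)\), which is (14).

If \(A\le\sigma^2K\), then (14) gives \(Q\le\sigma^2D\). Hence \(Q(K-D)\le QI/\sigma^2\le DI\), that is, \(QK\le DA\). Finally, \((A/K^2)'=2(QK-DA)/(tK^3)\). ∎

The shape of the soft-thresholding risk has been studied in detail; see [18]. We need two properties, of which the first is standard.

**Lemma 5.3.** *Let \(\tau,\theta>0\).*

1. *\(M(v\tau,v\theta)\) is strictly increasing in \(v>0\).*
2. *If \(\partial_\theta M(\tau,\theta)\ge0\), then \(M(\tau,\theta)\ge\tau^2s(\tau,\theta)\).*

*Proof.* The error \(\eta(B+v\tau Z;v\theta)-B\) is the projection of \(-B\) onto the interval \([v(\tau Z-\theta),v(\tau Z+\theta)]\). Its absolute value is non-decreasing in \(v\). It increases strictly on the event \(v(\tau Z-\theta)>|B|\), which has positive probability. This proves part 1.

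For part 2, take \(W=B+\tau Z\) in Lemma 5.2. Stein's formula [19] gives \(M=A(\theta)+\tau^2-2\tau^2K(\theta)\). So (14) reads \(\frac\theta2\,\partial_\theta M\le M-\tau^2s\). ∎

*Proof of Theorem 2.4, part 1.* Let \((r,\tau,\theta,\kappa)\) solve (12) for the competitor. We construct a solution for the Huber loss at \(\alpha'\) with the same \(r\). Below, \(K\) and \(A\) refer to \(F_r\).

The distribution \(F_r\) is symmetric. It is unimodal if \(F\) is, since convolutions of symmetric unimodal distributions are unimodal (Wintner's theorem [20]). By (13) and Theorem 2.1 or 2.2, there is a \(t>0\) with

\[ A(t)/K(t)^2<\alpha'\tau^2. \tag{15} \]

We can also arrange that

\[ A(t)>r^2K(t). \tag{16} \]

Indeed, (16) holds for all large \(t\), because \(A(\infty)=Ee^2+r^2>r^2\). If it fails at the chosen \(t\), let \(t_1\) be the infimum of the larger points where it holds. By Lemma 5.2, \(A/K^2\) is non-increasing on \([t,t_1]\). By continuity, some point just beyond \(t_1\) satisfies both (15) and (16).

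Define \(\tau'>0\) by \(\alpha'\tau'^2=A(t)/K(t)^2\). Then \(\tau'<\tau\), and Lemma 5.3 gives

\[ M(\tau',\theta\tau'/\tau)<r^2<EB^2=\lim_{v\to\infty}M(\tau',v). \]

Let \(\theta'\) be the first point beyond \(\theta\tau'/\tau\) at which \(M(\tau',\theta')=r^2\), and put \(s'=s(\tau',\theta')\). At this point \(\partial_\theta M\ge0\). By Lemma 5.3 and (16),

\[ \tau'^2s'\le r^2<\frac{A(t)}{K(t)}=\alpha'\tau'^2K(t). \]

Thus \(\omega=s'/(\alpha'K(t))\) lies in \((0,1)\), and we may set

\[ \kappa'=\frac\omega{1-\omega},\qquad\delta=(1-\omega)t,\qquad\lambda'=\frac{\theta's'}{\kappa'} . \]

The effective score of \(\psi_\delta\) at \(\kappa'\) is \(\omega\psi_t\). It satisfies \(\alpha'\omega K(t)=s'\) and \(\alpha'\omega^2A(t)=\tau'^2s'^2\). So \((r,\tau',\theta',\kappa')\) solves (12) for \((\psi_\delta,\lambda',\alpha')\), and the two risks are equal. ∎

*Proof of part 2.* By (6), we can fix a small \(\varepsilon>0\) such that \(\psi=\psi_\varepsilon/\varepsilon+\psi_{1/\varepsilon}\) has \(V(\psi,F_0)<1/c\).

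Let \(0<\tau^2<EB^2\). The function \(M(\tau,\cdot)\) starts at \(\tau^2\) with negative derivative and tends to \(EB^2\). It therefore has a minimizer \(\theta\in(0,\infty)\). Put \(r^2=M(\tau,\theta)<\tau^2\) and \(s=s(\tau,\theta)\).

The score \(\psi\) is bounded and piecewise linear, and \(F_0\) has no atoms. By bounded convergence, as \((\kappa,r)\to(0,0)\),

\[ \kappa^{-2}E\Psi_\kappa(e+rZ)^2\to E\psi(e)^2,\qquad \kappa^{-1}E\Psi_\kappa'(e+rZ)\to E\psi'(e)>0. \]

So \(E\Psi_\kappa^2/E\Psi_\kappa'\), which is continuous in \(\kappa\), is asymptotic to a positive multiple of \(\kappa\). For small \(\tau\), it therefore equals \(\tau^2s\) at some \(\kappa\) that tends to zero with \(\tau\).

With \(\alpha=s/E\Psi_\kappa'\) and \(\lambda=\theta s/\kappa\), the system (12) holds. By (13), \(\alpha\tau^2\to V(\psi,F_0)\) as \(\tau\to0\). Fix \(\tau\) so small that \(c\alpha\tau^2<1\).

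Now let \((r',\tau',\theta',\kappa')\) solve (12) for any Huberized LASSO with \(\alpha'\le c\alpha\). Since \(F_0\) is symmetric and unimodal, adding \(r'Z\) cannot increase the probability of a centered interval. It thus decreases \(K\) and increases \(A\). By (13), \(\alpha'\tau'^2\ge V^*(F_0)=1\), so \(\tau'>\tau\). Lemma 5.3 and the choice of \(\theta\) give

\[ r'^2=M(\tau',\theta')>M(\tau,\theta'\tau/\tau')\ge r^2. \qquad∎ \]

### 5.5. Proof that \(c^*>c_0\)

Fix \(\gamma=1/10\) and let \(t\) be small. Let \(K\) agree with that of \(F_0\) on \([0,\gamma t]\) and stay constant on \([\gamma t,t)\). This determines \(a=a(t)\). For \(a\le w<1\), set

\[ x(w)^2=t^2+q(w)^2-q(a)^2,\qquad K(x(w))=w. \]

Then \(A(x(w))=w^2\) on this range. Hence \(V^*(F)=1\), \(T=\infty\), \(2f(0)=1\) and \(K(t)=a\).

On \([0,t)\) we have \(K(v)=v\wedge\gamma t+O(t^2)\). Integration gives

\[ t-a=\frac{\gamma t^2}2\Big(1-\frac{\gamma^2}3\Big)+O(t^3),\qquad a-y(t)=\frac{\gamma t^2}2\Big(1-\gamma+\frac{\gamma^2}3\Big)+O(t^3). \]

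The difference \(w/x(w)-w/q(w)\) is \(O(w)\) for \(w<a\) and \(O(t^3/w^2)\) for \(w\ge a\). So \(m=\rho+O(t^2)\). Since \(\rho<1-\gamma\), the identity (11) with \(k=a\) gives \(\Delta/a=-d_1t+O(t^2)\) for a constant \(d_1>0\).

Take \(\psi(v)=(1-\varepsilon)\operatorname{sgn}(v)+\varepsilon\psi_t(v)/a+v\), with \(0<\varepsilon<1\). Then \(S=2\) and

\[ E\psi(e)^2=2+2m+\frac{2\varepsilon\Delta}a+2\varepsilon^2\Big(1-\frac{y(t)}a\Big)=2+2\rho-2\varepsilon d_1t+O(\varepsilon^2t+t^2). \]

Choosing first \(\varepsilon\) and then \(t\) small gives \(V(\psi,F)<1/c_0\). ∎
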